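# A Task-Averaging Method with Optimal Complexity for Decentralized Multi-Task Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized multi-task bilevel optimization, $n$ nodes minimize a nonconvex loss that depends on the solutions of $m$ shared, strongly convex lower-level problems. The SLAM algorithm of Lu et al. (NeurIPS 2022) converges at the rate $1/\sqrt{nT}$, but each iteration visits all $m$ tasks. It therefore spends order $m/(n\epsilon^2)$ task samples per node to bring the squared hypergradient norm below $\epsilon$. We show that the factor $m$ can be removed from this term, even when the upper-level loss couples the tasks. With tasks weighted by $1/m$ and one task sample per node per round, our method needs

$$O\Big(\frac1{n\epsilon^2}+\frac m{n\epsilon^{3/2}}+\frac m{\sqrt n\,\epsilon}+m+\frac D\epsilon\Big)$$

rounds on a graph of diameter $D$. We prove a matching lower bound for all randomized algorithms on every connected graph.

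## 1 Introduction

We study the decentralized bilevel optimization (DBO) problem of Lu et al. [1]. The $n$ nodes of a connected graph must agree on a solution of

$$\min_x\ \Phi(x):=\frac1n\sum_{i=1}^n f_i\big(x,y_1^*(x),\dots,y_m^*(x)\big),\qquad y_k^*(x)=\arg\min_{y_k}\frac1n\sum_{i=1}^n g_{i,k}(x,y_k).\tag{1}$$

Node $i$ can sample derivatives of its upper-level (UL) loss $f_i$ and of its lower-level (LL) losses $g_{i,1},\dots,g_{i,m}$. Accuracy $\epsilon$ means $\mathbb E\|\nabla\Phi(x)\|^2\le\epsilon$, and we quote all earlier bounds in this convention.

**Applications with Coupled Tasks.** In meta-learning, the UL loss is often *separable*, that is, an average of terms that each involve one task. Problem (1) also allows the tasks to interact. Examples are the validation loss of an ensemble of $m$ models, a nonlinear aggregate of task losses, and a penalty on disagreement between related tasks. A partial derivative of such a loss can depend on all $m$ LL solutions. It is then unclear whether a method can avoid sampling every task at every step.

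**Related Theoretical Works.** Theorem 1 of [1] gives SLAM the rate $O(1/\sqrt{nT})$ in $T$ iterations, provided that the local LL Hessians agree across nodes. Building on the adjoint recursion of [3], D-SOBA [4] and SPARKLE [5] reach this rate without that proviso and quantify the transient phase. SUN-DSBO [6] allows nonconvex LL problems under a different stationarity measure. For a single node, recent work studies the dependence on the condition number [7] and settles the accuracy exponent for first-order oracles [8]. These methods have one LL variable. Applied to (1), they stack the tasks and sample all of them at each iteration.

More is known for separable losses on one node. Variance reduction with smooth samples gives $O(m\epsilon^{-3/2})$ [9, 10], and multilevel Monte Carlo gives $\widetilde O(\epsilon^{-2})$ for any $m$ [11]. The closest antecedent of our upper bound is due to Jiang et al. [12]. For separable *compositional* problems, they obtain $O(\epsilon^{-2}+m\epsilon^{-3/2})$ by evaluating each sample of the inner maps at two points. To our knowledge, neither a leading term free of $m$ nor a matching lower bound was known for (1).

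Table 1: Task samples per node when $nD\le1/\epsilon$. Hidden constants of earlier methods are treated as free of $m$.

| Work | Nodes | UL loss | Task samples per node |
|---|---|---|---|
| SLAM [1] | $n$ | coupled | $\widetilde O(m/(n\epsilon^2))$ |
| D-SOBA [4], SPARKLE [5] | $n$ | coupled | $O(m/(n\epsilon^2))$, after a transient |
| [9, 10], smooth samples | 1 | separable | $O(m/\epsilon^{3/2})$ |
| [11] | 1 | separable | $\widetilde O(1/\epsilon^2)$ |
| **This work** | $n$ | coupled | $\Theta\big(1/(n\epsilon^2)+m/(n\epsilon^{3/2})\big)$ |

**Main Contributions of This Work.**

► Our task-averaging method (TAM) attains the leading rate $1/\sqrt{nT}$ with one task sample per node per round. In the regime of Table 1, it saves a factor $\min\{m,\epsilon^{-1/2}\}$ over [1, 4, 5]. It uses each sample once and does not need smooth samples.

► We determine the minimax number of rounds up to constants, jointly in $m$, $n$, $D$, $\epsilon$ and the LL gradient noise. In particular, the $m$-free bound of [11] has no analogue for coupled losses.

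► When the constants are given block by block, as in [1], we also obtain the optimal power of $m$ in the leading term.

The proofs are in the supplement.

## 2 Decentralized Multi-Task Bilevel Framework

**Problem formulation.** For $y=(y_1,\dots,y_m)$ and $z=(x,y)$, put

$$|y|^2=\frac1m\sum_k\|y_k\|^2,\qquad |z|^2=\|x\|^2+|y|^2,\qquad z_k=(x,y_k).$$

Then $|z|^2=\frac1m\sum_k\|z_k\|^2$. Define

$$a_{i,k}=m\nabla_{y_k}f_i,\qquad \psi_{i,k}=\nabla_{y_k}g_{i,k},\qquad J_{i,k}=[\,B_{i,k}\ \ H_{i,k}\,],$$

where $J_{i,k}$ is the Jacobian of $\psi_{i,k}$ with respect to $(x,y_k)$. Omitting $i$ means averaging over nodes, and omitting $k$ means stacking the tasks. Thus $(\nabla_xf,a)$ is the gradient of $f$ for the norm $|\cdot|$. Implicit differentiation gives $\nabla\Phi(x)=\overline\nabla(x,y^*(x))$, where

$$\overline\nabla(z)=\nabla_xf(z)-\frac1m\sum_kB_k(z)^\top H_k(z)^{-1}a_k(z).\tag{2}$$

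An *oracle call* at node $i$ specifies one task $k$, a point $z$, and vectors $v,d$. It returns estimates of

$$\nabla_xf_i(z),\quad a_{i,k}(z),\quad \psi_{i,k}(z),\quad J_{i,k}(z)^\top v,\quad J_{i,k}(z)d.\tag{3}$$

In one *round*, each node makes at most one call and then sends one message to each neighbor. An iteration of SLAM thus takes at least $m$ rounds. We count calls and messages, not arithmetic operations.

**Algorithm Design.** The LL variables $y_k$ and the adjoint variables $v_k\approx H_k^{-1}a_k$ need different accuracies.

The $y_k$ enter $f$ nonlinearly, so they must be accurate in mean square. We keep an estimate $q_k$ of $\psi_k(z)$, refresh it occasionally, and in between move it with Jacobian-vector products. This estimator comes from [14, 15], and we combine it with normalized steps as in [13].

The $v_k$ enter the hypergradient only through an average over tasks, in which their errors can cancel. We therefore run the recursion of [3] with batches that may be far too small to make any one $v_k$ accurate. The main step of the analysis shows that the cancellation survives the feedback of these errors into the trajectory.

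**Implementation of TAM.** Sums over the network are computed and broadcast along a breadth-first spanning tree in $2D$ rounds. All nodes therefore hold identical iterates.

To *dispatch* a list of requests, we split it into groups of $n$, padding the last group. Each group is assigned to the nodes by an independent uniform permutation and is answered in one round. The root draws and broadcasts all shared random choices at the start.

---

**Algorithm 1** TAM

**Initialization:** $z^0=0$, $v^0=0$. Draw $r_1,r_2$ independently and uniformly from $\{0,\dots,R-1\}$.

**For** $r=0,\dots,R-1$:

1. If $P$ divides $r$, each node samples each $\psi_{i,k}(z^r)$ a total of $\lceil M/n\rceil$ times. Reset $q_k^r$ to the network mean.
2. Each node samples $\nabla_xf_i(z^r)$ a total of $\lceil R/n\rceil$ times. Let $\widehat\nabla_xf$ be the network mean.
3. Dispatch $N$ requests per task for $a_k$, $B_k^\top v_k^r$ and $H_kv_k^r$ at $z^r$. Let $\hat a_k,\hat b_k,\hat c_k$ be the means of the answers.
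4. Set $h^r=\widehat\nabla_xf-\frac1m\sum_k\hat b_k$ and $v_k^{r+1}=v_k^r+\gamma(\hat a_k-\hat c_k)$.
5. Set $S_r=|(\alpha h^r,q^r)|$, $d^r=-\eta(\alpha h^r,q^r)/S_r$ and $z^{r+1}=z^r+d^r$. If $S_r=0$, take $d^r=0$.
6. Dispatch $N$ requests per task for $J_k(z^r+Ud^r)d_k^r$, where each answer uses a fresh $U\sim\mathrm{Unif}[0,1]$. Add their mean to $q_k^r$ to get $q_k^{r+1}$.

**Output:** whichever of $z^{r_1},z^{r_2}$ has the smaller $S_r$, denoted $(\hat x,\hat y)$.

---

## 3 Theoretical Convergence Results

### 3.1 Assumptions

Let $0<\mu\le1\le L$ and $\sigma\ge1$.

**B1.** (Regularity) The map $z\mapsto(\nabla_xf(z),a(z))$ is $L$-Lipschitz for $|\cdot|$. Each $J_k$ is $L$-Lipschitz in $z_k$ for the operator norm. At every point, $\frac1n\sum_i|a_i|^2\le L^2$ and $\frac1n\sum_i\|J_{i,k}\|^2\le L^2$ for all $k$.

**B2.** (Graph) The graph is connected, with $n\ge2$ nodes and diameter $D$.

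**B3.** (Oracle) Each call uses fresh independent randomness, and the estimates in (3) are unbiased. Their variances are at most $L^2$, $L^2$, $\sigma^2$, $L^2\|v\|^2$ and $L^2\|d\|^2$, respectively.

**B4.** (Initialization) $\Phi(0)-\inf\Phi\le L$ and $|\psi(0)|\le L$.

**B5.** (Strong convexity) $H_k\succeq\mu I$ everywhere, for all $k$.

For fixed $m$, these conditions follow from A1–A5 of [1] together with the unbiased, bounded-variance second derivatives needed by the estimator that [1] takes from [2]. The weights $1/m$ keep the constants bounded as tasks are added. For example, B1 holds uniformly in $m$ for losses $f_i=\phi_i\big(\frac1m\sum_k\varphi_{i,k}(x,y_k)\big)$ built from uniformly Lipschitz, smooth maps.

### 3.2 Convergence Rates of TAM

Define

$$\mathsf T(\epsilon)=\frac1{n\epsilon^2}+\frac D\epsilon+\frac mn\Big(\frac{\sqrt{M_\epsilon}}\epsilon+M_\epsilon\Big),\qquad M_\epsilon=\max\Big\{n,\frac{\sigma^2}\epsilon\Big\}.\tag{4}$$

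**Theorem 1.** *(Convergence rate of TAM) Assume B1–B5 and let $0<\epsilon\le1$. Put $C_0=4L^3/\mu^3$, $\alpha=\mu/(C_0+L)^2$, $\gamma=\mu/(16L^2)$, and*

$$\eta=c\sqrt\epsilon,\quad R=\lceil\eta^{-2}\rceil,\quad M=\max\{n,\sigma^2/\eta^2\},\quad P=\lceil\sqrt M\rceil,\quad N=\max\{P,\lceil R/m\rceil\}.$$

*If $c\in(0,1]$ is small enough, TAM stops after at most $C\,\mathsf T(\epsilon)$ rounds, has zero consensus error, and satisfies*

$$\mathbb E\big[\|\nabla\Phi(\hat x)\|^2+|\hat y-y^*(\hat x)|^2\big]\le\epsilon.$$

*The constants $c$ and $C$ depend only on $L$ and $\mu$.*

*Remark 1.* For constant $\sigma$ and $T\gtrsim m$, the error after $T$ rounds is

$$O\Big(\frac1{\sqrt{nT}}+\Big(\frac m{nT}\Big)^{2/3}+\frac{D+m/\sqrt n}T\Big).$$

With the same budget, the guarantees of [1, 4, 5] are of order $\sqrt{m/(nT)}$ at best. TAM uses $O(1/(n\epsilon^2)+1/\epsilon)$ samples of $\nabla_xf_i$ per node, so the saving does not come from extra UL sampling.

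*Remark 2.* The guarantee of [1] concerns a uniformly random iterate, while ours concerns the better of two. TAM also uses batches and exact averages where SLAM uses one gossip step. If only Laplacian gossip is available, the product of the matrices $I-\mathbf L/\nu$, over the distinct nonzero eigenvalues $\nu$ of the graph Laplacian $\mathbf L$, computes the same averages. Theorem 1 then holds with $n$ in place of $D$.

**Theorem 2.** *(Matching lower bound) There are absolute constants $L_0,c_0>0$ with the following property. Fix $L\ge L_0$, $\mu\le1$, $\sigma\ge1$, $m\ge1$, $\epsilon\le1/8$, and a graph satisfying B2. For every randomized algorithm using at most $c_0\mathsf T(\epsilon)$ rounds, some finite-dimensional instance satisfying B1–B5 has $\mathbb E\|\nabla\Phi(\hat x)\|^2>\epsilon$. This holds even if $\hat x$ may depend on the histories of all nodes.*

*Remark 3.* For small $\epsilon$, the term $m/(n\epsilon^{3/2})$ is necessary even with identical nodes, exact full UL gradients, and all hypotheses of [1, Theorem 1]; see Section C.3. The lower bounds $D/\epsilon$ and $m/(\sqrt n\epsilon)$ use the fact that B1 restricts only averages over nodes.

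**Corollary 1.** *(Short messages) Suppose each message may contain only one vector of the size of $x$ or of a single $y_k$. Then the guarantee of Theorem 1 is attained in $O(\mathsf T(\epsilon)+m/\epsilon)$ rounds.*

**Corollary 2.** *(Block-wise constants) Replace B1 by the following condition: each of $\nabla_xf_i$, $\nabla_{y_k}f_i$ and $J_{i,k}$ is bounded by $L$ and is $L$-Lipschitz in each block $x,y_1,\dots,y_m$ separately. In B3, take $\sigma=L$ and apply the variance bound $L^2$ to $\nabla_{y_k}f_i$ in place of $a_{i,k}$. Let $L\ge L_0$. For every $m$, every graph and all sufficiently small $\epsilon$, the optimal number of rounds is $\Theta(m^4/(n\epsilon^2))$, with constants depending only on $L$ and $\mu$.*

## 4 Concluding Remark

The number of coupled LL tasks need not multiply the leading cost of DBO. At constant noise it enters through the terms $m/(n\epsilon^{3/2})$, $m/(\sqrt n\epsilon)$ and $m$, all of which are unavoidable under B1–B5. We have not optimized the dependence on $L/\mu$, and we do not know whether the extra term in Corollary 1 is necessary.

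## References

[1] S. Lu, S. Zeng, X. Cui, M. S. Squillante, L. Horesh, B. Kingsbury, J. Liu, M. Hong. A stochastic linearized augmented Lagrangian method for decentralized bilevel optimization. NeurIPS, 2022.

[2] S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246.

[3] M. Dagréou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS, 2022.

[4] B. Kong, S. Zhu, S. Lu, X. Huang, K. Yuan. Decentralized bilevel optimization: A perspective from transient iteration complexity. arXiv:2402.03167.

[5] S. Zhu, B. Kong, S. Lu, X. Huang, K. Yuan. SPARKLE: A unified single-loop primal-dual framework for decentralized bilevel optimization. arXiv:2411.14166.

[6] Y. Ma, X. Wang, W. Yao, J. Zhang. SUN-DSBO: A structured unified framework for nonconvex decentralized stochastic bilevel optimization. arXiv:2601.22682.

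[7] L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331.

[8] L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.

[9] Z. Guo, Q. Hu, L. Zhang, T. Yang. Randomized stochastic variance-reduced methods for multi-task stochastic bilevel optimization. arXiv:2105.02266.

[10] Q. Hu, Z.-H. Qiu, Z. Guo, L. Zhang, T. Yang. Blockwise stochastic variance-reduced methods with parallel speedup for multi-block bilevel optimization. ICML, 2023.

[11] Y. Hu, J. Wang, Y. Xie, A. Krause, D. Kuhn. Contextual stochastic bilevel optimization. NeurIPS, 2023.

[12] W. Jiang, G. Li, Y. Wang, L. Zhang, T. Yang. Multi-block-single-probe variance reduced estimator for coupled compositional optimization. NeurIPS, 2022.

[13] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

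[14] Z. Shen, A. Ribeiro, H. Hassani, H. Qian, C. Mi. Hessian aided policy gradient. ICML, 2019.

[15] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. COLT, 2020.

[16] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[17] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[18] Y. Lu, C. De Sa. Optimal complexity in decentralized training. ICML, 2021.

[19] W. Hoeffding. A combinatorial central limit theorem. Annals of Mathematical Statistics, 1951.

# Supplementary Material

## A Preliminaries

In Sections A and B, $C$ denotes constants depending only on $L$ and $\mu$. By Jensen's inequality, B1 gives $|a|\le L$ and $\|J_k\|\le L$.

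**Lemma 1.** *The gradient $\nabla\Phi$ is $C$-Lipschitz, and for all $z=(x,y)$,*

$$|y-y^*(x)|\le|\psi(z)|/\mu,\qquad\|\nabla\Phi(x)-\overline\nabla(z)\|\le C_0|\psi(z)|.$$

*Proof.* The first inequality is strong convexity applied to each task. The matrix $B_k^\top H_k^{-1}$ has norm at most $L/\mu$ and is $2L^2/\mu^2$-Lipschitz in $z_k$. By (2) and Cauchy–Schwarz over $k$,

$$\|\overline\nabla(z)-\overline\nabla(z')\|\le\Big(L+\frac{L^2}\mu+\frac{2L^3}{\mu^2}\Big)|z-z'|\le\frac{4L^3}{\mu^2}|z-z'|.$$

Taking $z'=(x,y^*(x))$ gives the second inequality. Each $y_k^*$ is $L/\mu$-Lipschitz, so $\nabla\Phi$ is Lipschitz. ∎

The next lemma is a vector form of Hoeffding's variance calculation for permutation statistics [19].

**Lemma 2.** *Let $X_j$ be the answers to a fixed list of dispatched requests. Each $X_j$ is unbiased for the network average of the requested quantity. For fixed linear maps $A_j$, the vectors $Y_j=A_j(X_j-\mathbb EX_j)$ satisfy $\mathbb E\|\sum_jY_j\|^2\le2\sum_j\mathbb E\|Y_j\|^2$.*

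*Proof.* Each request goes to a uniform node, which gives unbiasedness. Groups are independent, so it suffices to treat one group. Let $c_{j,i}$ be the mean of $Y_j$ given that request $j$ goes to node $i$. Then $\sum_ic_{j,i}=0$. Answers are independent given the permutation, so for $j\ne l$,

$$\mathbb E\langle Y_j,Y_l\rangle=\frac{\sum_{i\ne i'}\langle c_{j,i},c_{l,i'}\rangle}{n(n-1)}=-\frac{\sum_i\langle c_{j,i},c_{l,i}\rangle}{n(n-1)}.$$

Since $\|\sum_jc_{j,i}\|^2\ge0$, these terms sum to at most $\frac1{n(n-1)}\sum_{i,j}\|c_{j,i}\|^2\le\frac1{n-1}\sum_j\mathbb E\|Y_j\|^2$. ∎

## B Convergence Analysis

We bound the errors of $q^r$ and $h^r$, prove a descent inequality along every sample path, and then combine the three results. About $N$, the error analysis uses only $N\ge P$ and $mN\ge\eta^{-2}$.

### B.1 Tracking of the LL Gradients

**Lemma 3.** *For every $r$, $\mathbb E|q^r-\psi(z^r)|^2\le C\eta^2$.*

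*Proof.* After a reset, the mean squared error is at most $\sigma^2/M\le\eta^2$. Given the past, an answer in Step 6 has mean

$$\int_0^1J_k(z^r+Ud^r)d_k^r\,dU=\psi_k(z^{r+1})-\psi_k(z^r)$$

and second moment at most $2L^2\|d_k^r\|^2$. Between resets, the error is therefore a martingale. By Lemma 2, each increment has mean squared $|\cdot|$-norm at most $4L^2\eta^2/N$. There are fewer than $P\le N$ increments. ∎

### B.2 Cancellation of the Adjoint Errors

**Lemma 4.** *Let $\rho=1-\gamma\mu$. For every $r$, $\mathbb E\|h^r-\overline\nabla(z^r)\|^2\le C(\eta^2+\rho^{2r})$.*

*Proof.* **First Part: stability.** Put $W_k=I-\gamma H_k$, so that $\|W_k\|\le\rho$ and $15/16\le\rho<1$. Step 4 reads

$$v_k^{r+1}=W_k(z^r)v_k^r+\gamma a_k(z^r)+\gamma\xi_k^r,\qquad\mathbb E_r\xi_k^r=0,\tag{5}$$

where $\mathbb E_r$ conditions on the history before iteration $r$. Averaged over $k$, one sample of $a_k-H_kv_k^r$ has second moment at most $4L^2(1+|v^r|^2)$. Hence, for any matrices $\|A_k\|\le1$ determined by that history, Lemma 2 gives

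$$\mathbb E_r|\xi^r|^2\le8L^2(1+|v^r|^2),\qquad\mathbb E_r\Big\|\frac1m\sum_kA_k\xi_k^r\Big\|^2\le\frac{8L^2(1+|v^r|^2)}{mN}.\tag{6}$$

By convexity, $(\rho|v|+\gamma L)^2\le\rho|v|^2+\gamma L^2/\mu$. Also $8\gamma^2L^2=\gamma\mu/2$. So (5) and (6) yield

$$\mathbb E|v^{r+1}|^2\le(1-\gamma\mu/2)\,\mathbb E|v^r|^2+C,$$

and $\mathbb E|v^r|^2\le C$ for all $r$.

**Second Part: freezing the coefficients.** Unrolling (5) gives

$$G^r:=\frac1m\sum_kB_k(z^r)^\top v_k^r=\gamma\sum_{s<r}\frac1m\sum_kA_k^{r,s}\big(a_k(z^s)+\xi_k^s\big),\tag{7}$$

where $A_k^{r,s}=B_k(z^r)^\top W_k(z^{r-1})\cdots W_k(z^{s+1})$. This matrix depends on $\xi^s$, so (6) does not apply to it directly.

Let $j=r-s$ and $\bar A_k^j(z)=B_k(z)^\top W_k(z)^{j-1}$. Fix $z\in\{z^s,z^r\}$ and move the arguments of the $j$ factors of $A_k^{r,s}$ to $z$, one at a time. Moving $z^l$ changes the product by at most $C\rho^j\|z_k^l-z_k\|$. The steps are normalized, so $|z^l-z|\le j\eta$ on every sample path. Therefore

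$$\Big(\frac1m\sum_k\|A_k^{r,s}-\bar A_k^j(z)\|^2\Big)^{1/2}\le Cj^2\rho^j\eta.\tag{8}$$

For the noise in (7), take $z=z^s$ in (8). Cauchy–Schwarz gives

$$\Big\|\frac1m\sum_kA_k^{r,s}\xi_k^s\Big\|\le\Big\|\frac1m\sum_k\bar A_k^j(z^s)\xi_k^s\Big\|+Cj^2\rho^j\eta\,|\xi^s|.$$

The frozen matrices are known before $\xi^s$ is drawn and have norm at most $C\rho^j$. By (6) and $mN\ge\eta^{-2}$, the right side has root mean square at most $Cj^2\rho^j\eta$.

For the signal in (7), take $z=z^r$. Using $|a|\le L$ and $|a(z^s)-a(z^r)|\le Lj\eta$, we get

$$\Big\|\frac1m\sum_k\big(A_k^{r,s}a_k(z^s)-\bar A_k^j(z^r)a_k(z^r)\big)\Big\|\le Cj^2\rho^j\eta.$$

Now $\sum_jj^2\rho^j\le C$ and $\gamma\sum_{j=1}^r\bar A_k^j=B_k^\top H_k^{-1}(I-W_k^r)$. By Minkowski's inequality, $\nabla_xf(z^r)-G^r-\overline\nabla(z^r)$ has root mean square at most $C(\eta+\rho^r)$.

Finally, $h^r$ differs from $\nabla_xf(z^r)-G^r$ by fresh noise whose mean square is at most $C/R+C\,\mathbb E|v^r|^2/(mN)\le C\eta^2$. ∎

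### B.3 Descent of the Potential Function

Define

$$V(z)=\Phi(x)+\tfrac12|\psi(z)|^2,\qquad E_r=\|h^r-\overline\nabla(z^r)\|+|q^r-\psi(z^r)|.$$

**Lemma 5.** *On every sample path, $V(z^{r+1})\le V(z^r)-\frac\mu2\eta S_r+C\eta(E_r+\eta)$.*

*Proof.* We omit the index $r$. Let $\Delta=\psi(z+d)-\psi(z)$. Integrating $J_k$ along the step gives $\Delta_k=\tilde B_kd_x+\tilde H_kd_{y_k}$, with $\|\tilde B_k\|\le L$ and $\tilde H_k\succeq\mu I$. Also $|\Delta|\le L\eta$. By Lemma 1,

$$V(z+d)-V(z)\le\langle\nabla\Phi(x),d_x\rangle+\frac1m\sum_k\langle\psi_k,\Delta_k\rangle+C\eta^2,$$

and $\|\nabla\Phi(x)-h\|\le C_0(|q|+E)$. The claim is trivial if $S=0$. Otherwise, replace $\nabla\Phi(x)$ by $h$ and $\psi$ by $q$, and insert $d=-\eta(\alpha h,q)/S$. The right side is then at most

$$\frac\eta S\Big[-\alpha\|h\|^2+\alpha(C_0+L)\|h\|\,|q|-\mu|q|^2\Big]+C\eta(E+\eta).$$

Since $\alpha(C_0+L)^2=\mu$, Young's inequality bounds the bracket by $-\frac\alpha2\|h\|^2-\frac\mu2|q|^2\le-\frac\mu2S^2$. ∎

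### B.4 Proof of Theorem 1

**Stationarity and LL optimality.** Lemmas 3 and 4 give $\frac1R\sum_r\mathbb EE_r^2\le C\eta^2$. Sum Lemma 5 over $r$, and use $V\ge\inf\Phi$ and $R\ge\eta^{-2}$:

$$\bar S:=\frac1R\sum_rS_r\le C\Big(\big(1+|\psi(z^0)|^2\big)\eta+\frac1R\sum_rE_r\Big).$$

Let $\hat r$ be the output index. The indices $r_1,r_2$ are independent of each other and of the run, so

$$\mathbb ES_{\hat r}^2\le\mathbb E[S_{r_1}S_{r_2}]=\mathbb E\bar S^2,\qquad\mathbb EE_{\hat r}^2\le\mathbb E[E_{r_1}^2+E_{r_2}^2]\le C\eta^2.$$

By Lemma 1, $\|\nabla\Phi(x^r)\|+|y^r-y^*(x^r)|\le C(S_r+E_r)$. Hence

$$\mathbb E\big[\|\nabla\Phi(\hat x)\|^2+|\hat y-y^*(\hat x)|^2\big]\le C\big(1+|\psi(z^0)|^4\big)\eta^2.\tag{9}$$

By B4, this is at most $\epsilon$ when $c$ is small.

**Number of rounds.** Steps 2–6 take $O((R+mP)/n+D)$ rounds per iteration. There are $\lceil R/P\rceil$ resets, each taking $O(mM/n+D)$ rounds. The total is

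$$O\Big(\frac{R^2}n+RD+\frac mn\big(R\sqrt M+M\big)\Big)\le C\,\mathsf T(\epsilon).\qquad∎$$

### B.5 Proof of Corollary 1

Round $N$ up to a multiple of $n$ and form the dispatch groups task by task. The requests in a group are then identical, so no permutations are needed. This adds $O(m)$ sampling rounds per iteration. Each iteration sums and broadcasts $O(m)$ blocks. Pipelined along the tree, one block per message, this takes $O(m+D)$ rounds. ∎

### B.6 Proof of Corollary 2

Put $\tilde f_i(z)=f_i(z/m)$ and $\tilde g_{i,k}(z_k)=m^2g_{i,k}(z_k/m)$. Then $\tilde a_{i,k}(z)=(\nabla_{y_k}f_i)(z/m)$, and

$$\|\tilde a_{i,k}(z)-\tilde a_{i,k}(z')\|\le\frac Lm\Big(\|x-x'\|+\sum_l\|y_l-y_l'\|\Big)\le\sqrt2L|z-z'|.$$

The same bound holds for $\nabla_x\tilde f_i$, and $\tilde J_{i,k}(z)=J_{i,k}(z/m)$. So B1, B3 and B5 hold with constants $2L$, $\mu$ and $\sigma=mL$.

Before starting TAM, run projected SGD for the original LL problems at $x=0$ on the ball $|y|\le L/\mu$, which contains $y^*(0)$. Its iterates are bounded and converge in mean square, uniformly over the class. After a number of rounds independent of $\epsilon$, it therefore gives a starting point with $\mathbb E|\tilde\psi(z^0)|^4\le1$.

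Since $\tilde\Phi(x)=\Phi(x/m)$, it suffices to apply (9) with accuracy $\epsilon/m^2$. This takes $Cm^4/(n\epsilon^2)+O(\epsilon^{-3/2})$ rounds, where the second term hides $m$ and the graph.

For the lower bound, let $F$ be the Lipschitz, smooth function of Section C.1 with its noisy oracle. Take $f_i=F(\sum_ky_k)$ and $g_{i,k}=\frac12\|y_k-x\|^2$. The block-wise assumptions hold, each call gives one noisy gradient of $F$, and $\Phi(x)=F(mx)$. Accuracy $\epsilon$ for $\Phi$ is accuracy $\epsilon/m^2$ for $F$, which needs $\Omega(m^4/(n\epsilon^2))$ rounds. ∎

## C Proof of Theorem 2

We prove a lower bound for each of the three summands of (4). The largest of these proves the theorem. The first two arguments adapt [16, 17, 18] and are included for completeness. The construction in Section C.2 is new, although it borrows the soft projection of [16] and the rare-event noise and smooth indicators of [17].

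Here $C$ denotes absolute constants, $T$ is the number of rounds, and $\delta^2=4\epsilon\le1/2$. It suffices to construct a random instance on which $\|\nabla\Phi(\hat x)\|>\delta$ with probability at least $1/2$. Averaging then gives a fixed hard instance.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For a vector $b$, put

$$\varrho(b)=\sqrt{1+\|b\|^2/400},\qquad\Psi(b)=400(\varrho(b)-1),\qquad\pi(b)=\nabla\Psi(b)=b/\varrho(b).$$

Then $\|\pi\|<20$, and the first two derivatives of $\pi$ are bounded independently of the dimension.

**Lemma 6.** *Let $\|w\|=1$ and $u(b)=\langle w,\pi(b)\rangle$. Let $\theta\ge4$, with $\theta=4$ if $u(b)\le0$. If $\|\pi(b)-\theta\nabla u(b)\|\le1$, then $u(b)>2$.*

*Proof.* Differentiation gives

$$\pi-\theta\nabla u=\Big(1+\frac{\theta u}{400\varrho}\Big)\pi-\frac\theta\varrho w.$$

The coefficient of $\pi$ is at least $4/5$, so the part of $\pi$ orthogonal to $w$ has norm at most $5/4$. The component along $w$ gives

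$$u-\frac\theta\varrho\Big(1-\frac{u^2}{400}\Big)\ge-1,$$

and in particular $u>-1$. If $u\le2$, then $\|\pi\|^2<8$ and $\varrho=(1-\|\pi\|^2/400)^{-1/2}<1.02$. The left side is then at most $2-4(0.99)/1.02<-1$, a contradiction. ∎

**Censored runs.** The instances contain independent uniform unit vectors in $\mathbb R^p$. We compare the real run with a *censored* run, which uses the same randomness but withholds some of these vectors from the answers. If $w$ is such a vector and is conditionally independent of $b$, Chebyshev's inequality gives

$$\Pr\big(|\langle w,\pi(b)\rangle|>1/4\big)\le6400/p.\tag{10}$$

Each argument involves at most $K(nT+1)$ events of this type, with $K$ independent of $p$. We take $p$ so large that, with probability at least $3/4$, none of them occurs. We call this the *good event*. On it, each censored answer will equal the real answer, so the two runs coincide by induction over the calls.

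### C.1 The Sampling and Diameter Terms

Let $K=\lfloor\delta^{-2}\rfloor\ge2$, $x=(x_1,\dots,x_K)$, and $u_t=\langle w_t,\pi(x_t/\delta)\rangle$, with $u_0=2$. Define

$$F(x)=\delta^2\sum_{t=1}^K\Psi(x_t/\delta)+\sum_{t=1}^KF_t(x),\qquad F_t=-4\delta^2\chi(u_{t-1})(u_t+20).$$

The Hessian is block tridiagonal with bounded blocks. Also $\|\nabla F\|\le C\delta\sqrt K\le C$ and $F(0)-\inf F\le C$.

Block $t$ of $\nabla F/\delta$ has the form in Lemma 6, with

$$\theta=4\chi(u_{t-1})+4\chi'(u_t)(u_{t+1}+20),$$

where the last term is absent for $t=K$. By induction on $t$, $\|\nabla F\|\le\delta$ implies $u_K>2$. We take $f=F(x)$ and $g_{i,k}=\frac12\|y_k\|^2$.

**Sampling.** Let all nodes be identical. At a query point, let $j$ be the largest index with $u_j>1/2$. The terms $F_t$ with $t\ge j+2$ vanish near that point. The oracle returns $\nabla F+(\zeta-1)\nabla F_{j+1}$, where $F_{K+1}=0$ and the coin $\zeta$ equals $\delta^{-2}$ with probability $\delta^2$ and $0$ otherwise. It is unbiased, and its variance is at most $C$ because $\|\nabla F_t\|\le C\delta$.

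Order the calls by round and then by node. Let $\Lambda$ count the nonzero coins before the current call. The censored oracle replaces $w_t$ by $0$ for $t>\Lambda+\mathbf 1\{\zeta\ne0\}$. Given the coins, the query is independent of $w_t$ for $t>\Lambda$. On the good event we thus have $j\le\Lambda$, and the two answers agree.

If $T\le K/(4n\delta^2)$, Markov's inequality shows that fewer than $K$ coins are nonzero with probability at least $3/4$. The output then has $u_K\le1/4$ with probability at least $1/2$. This proves the bound $\Omega(1/(n\epsilon^2))$.

**Diameter.** Use exact oracles and give the $\Psi$ terms to every node. Choose two nodes at distance $D$. One receives $nF_t$ for odd $t$, and the other receives $nF_t$ for even $t$. The censored oracle omits $F_t$ before round $T_t=1+(t-1)D$.

For $t\ge2$, the vector $w_{t-1}$ enters the censored run in round $T_{t-1}$ at the earliest, at distance $D$ from the owner of $F_t$. That owner's queries before round $T_t$ are therefore independent of $w_{t-1}$. On the good event they have $u_{t-1}\le1/4$, so the omitted term vanishes nearby.

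If $T\le(K-1)D$, the censored output is independent of $w_K$. This proves the bound $\Omega(D/\epsilon)$.

### C.2 A Hard Instance for the Task Terms

The instance has $K$ checkpoints along a scalar coordinate $x_0$. Passing checkpoint $t$ requires a direction that is split among all $m$ tasks. The tasks show their parts only near that checkpoint.

**Parameters.** Let $M=\max\{n,\sigma^2/\delta^2\}$. First suppose $\delta^2\sqrt M\le1$, and set

$$\lambda=\delta\sqrt M\ge1,\qquad K=\lfloor1/(\delta\lambda)\rfloor\ge1.$$

Let $x=(x_0,x_1,\dots,x_K)$ with $x_0\in\mathbb R$ and $x_t\in\mathbb R^{mp}$, and let $y_k\in\mathbb R^p$. Draw unit vectors $w_{t,k}\in\mathbb R^p$, and put

$$w_t=m^{-1/2}(w_{t,1},\dots,w_{t,m}),\qquad u_t=\langle w_t,\pi(x_t)\rangle,\qquad\tau=x_0/\lambda.$$

We use the following functions.

- The bump $\beta(s)=\chi(s+1)-\chi(s-1)$ is supported in $[0,3]$ and equals $1$ on $[1,2]$. Write $\beta_t=\beta(\tau-3t)$. At most one $\beta_t$ is nonzero at any point.
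- $X_t=\int_0^{\tau-3t}\chi$, so that $0\le X_t-X_{t+1}\le3$.
- $\Theta_t=\chi\big(1+\sum_{s\le t}(1-\chi(u_s))^2\big)$ is nonincreasing in each $u_s$. It equals $0$ if $u_1,\dots,u_t\ge2$, and equals $1$ if one of them is at most $1$.
- $\ell$ is smooth and nondecreasing, vanishes on $(-\infty,1/2]$, is constant on $[3,\infty)$, and has $\ell'\ge4$ on $[1,2]$.
- $\omega(y)=(1-\chi(|y|^2))\,y/\sqrt m$.

**Upper level.** Let $A=2+160\|\beta'\|_\infty$. Every node has an exact oracle for

$$\begin{aligned}f={}&A\delta\lambda\Big[-\tau+2X_{K+1}+2\sum_{t=1}^K(X_t-X_{t+1})\Theta_t\Big]\\&+\delta\sum_{t=1}^K\big[\Psi(x_t)-\ell(u_t)\big]-4\sum_{t=1}^K\beta_t\langle\omega(y),\pi(x_t)\rangle.\end{aligned}\tag{11}$$

**Lower level.** A call for task $k$ returns derivatives of

$$\frac12\|y_k\|^2-\delta\sum_{t=1}^K\zeta_{t,k}\,\beta_t\langle w_{t,k},y_k\rangle,\qquad\zeta_{t,k}\in\{0,M\}.\tag{12}$$

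If $M=\sigma^2/\delta^2$, the $\zeta_{t,k}$ are fresh independent coins of mean $1$. We call this the *noisy version*. Otherwise $M=n$, and each pair $(t,k)$ has a fixed owner, drawn independently and uniformly from the nodes. Then $\zeta_{t,k}=n$ at the owner and $0$ elsewhere. We call this the *heterogeneous version*.

In both versions $y_k^*=\delta\sum_t\beta_tw_{t,k}$. So $\Phi$ is (11) with its last term replaced by $-4\delta\sum_t\beta_t^2u_t$.

**Lemma 7.** *The instance satisfies B1–B5 with $\mu=1$ and an absolute constant $L$. Moreover, $f$ is $C$-Lipschitz for $|\cdot|$.*

*Proof.* The derivatives of $\Theta_t$ vanish unless $\sum_{s\le t}(1-\chi(u_s))^2\le1$. On that set, the sum has a bounded gradient and a bounded block-diagonal Hessian. Hence the first two derivatives of $\Theta_t$ are at most $C$.

It follows that the first two parts of (11) have first and second derivatives at most $C\delta\lambda K\le C$. In the last part, at most one summand is active. It has bounded derivatives in $(x,y/\sqrt m)$, whose Euclidean norm is $|z|$. This proves the claims on $f$.

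In (12), the Hessian in $y_k$ is $I$. The mixed derivative has mean squared operator norm, over coins or over nodes, at most $C\delta^2M/\lambda^2=C$. The averaged Jacobian is $C$-Lipschitz. In the noisy version, the LL gradient has variance at most $\delta^2M=\sigma^2$.

Finally, $\Phi(0)=0$ and $|\psi(0)|\le1$. Since $-\tau+2X_{K+1}\ge-(3K+5)$, we have $\Phi\ge-C\delta\lambda K\ge-C$. ∎

**Lemma 8.** *If $\|\nabla\Phi(x)\|\le\delta$, then $u_t>2$ for every $t$.*

*Proof.* We have $\nabla_{x_t}\Phi=\delta(\pi(x_t)-\theta_t\nabla u_t)$. Monotonicity of the $\Theta_s$ gives $\theta_t\ge\ell'(u_t)+4\beta_t^2$, and $\theta_t=4\beta_t^2$ when $u_t\le0$. Lemma 6 therefore shows that

$$u_t\notin[1,2],\qquad\text{and}\qquad\beta_t=1\ \Longrightarrow\ u_t>2.\tag{13}$$

Suppose that $t$ is the first index with $u_t<1$. By (13), $\Theta_s=0$ for $s<t$ and $\Theta_s=1$ for $s\ge t$. The $\tau$-derivative of the first bracket in (11) telescopes to $2\chi(\tau-3t)-1$. Thus

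$$\big|\partial_{x_0}\Phi-A\delta\,(2\chi(\tau-3t)-1)\big|\le160\|\beta'\|_\infty\,\delta.$$

If $\tau-3t\notin[1,2]$, this gives $|\partial_{x_0}\Phi|\ge2\delta$, which is excluded. So $\beta_t=1$, and (13) gives $u_t>2$, a contradiction. ∎

### C.3 Counting the Task Queries

A call for task $k$ with $3t<\tau<3t+3$ *probes* the pair $(t,k)$. Each call probes at most one pair. A *hit* is the first probe of a pair in which $\zeta_{t,k}\ne0$. Until that hit, the LL answers do not involve $w_{t,k}$. Checkpoint $t$ is *closed* while at most $m/6400$ of its pairs have been hit.

In the censored run, LL answers are unchanged, and UL answers use $0$ in place of $w_t$ for closed checkpoints. Given the history, the blocks of a closed checkpoint that have not been hit remain independent and uniform. Their contribution to $u_t$ has second moment at most $400/p$, so it obeys the bound (10). The blocks that have been hit form a vector of norm at most $1/80$, and contribute less than $1/4$ in absolute value.

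On the good event, every query and the output therefore satisfy $|u_t|<1/2$ for each closed $t$. At such a point, $\chi(u_t)$ and $\ell(u_t)$ vanish locally. These are the only places where $w_t$ enters (11), so the censored and real answers agree.

The expected number of hits in the censored run is at most $4nT/M$:

- In the noisy version, each of at most $nT$ probes succeeds with probability $1/M$.
- In the heterogeneous version, count only probes of a pair not yet hit, made by a node that has not probed it before. At most $2T$ pairs receive more than $n/2$ such probes. Each of a pair's first $\lfloor n/2\rfloor$ probes succeeds with conditional probability at most $2/n$. The expectation is thus at most $2T+2T=4nT/M$.

Leaving no checkpoint closed requires more than $Km/6400$ hits. If $T\le KmM/(102400\,n)$, this has probability at most $1/4$ by Markov's inequality. With probability at least $1/2$, the real output then has $|u_t|<1/2$ for some $t$, and Lemma 8 gives $\|\nabla\Phi(\hat x)\|>\delta$. So the number of rounds must be

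$$\Omega\Big(\frac{KmM}n\Big)=\Omega\Big(\frac{m\sqrt M}{n\delta^2}\Big).$$

Because $\delta^2\sqrt M\le1$, this also dominates $mM/n$.

If instead $\delta^2\sqrt M>1$, take $K=\lambda=1$ and replace $\beta_1$ by the constant $1$ in (12) only. The mixed derivative is now zero, $\Phi$ contains $\beta_1$ in place of $\beta_1^2$, and every call for task $k$ probes $(1,k)$. Lemmas 7 and 8 and the count above hold with the same proofs. They give $\Omega(mM/n)$, which dominates $m\sqrt M/(n\delta^2)$ in this case.

Since $M_\epsilon/4\le M\le M_\epsilon$, both cases give the third summand of (4). This completes the proof of Theorem 2. ∎

**Justification of Remark 3.** Use the noisy version with $\sigma=\lambda=1$ and $M=\delta^{-2}$, which is valid for every $n$. Multiply the sum in (12) by $1-\chi(\|y_k\|^2)$. The mean of this perturbation has derivatives of size $O(\delta)$ through order three, and its sampled derivatives have variance $O(1)$. For small $\delta$, the LL loss is $\frac12$-strongly convex with the same minimizer, and its full gradient and Hessian are Lipschitz.

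The nodes are identical and $f$ is Lipschitz, so all hypotheses of [1, Theorem 1] hold. The counting argument is unchanged, and it never restricts which derivatives of $f$ are returned. It gives $\Omega(m/(n\epsilon^{3/2}))$ rounds. ∎
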